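# The Cost of Breaking the Last Barrier: Round Bounds for Group Averaging on a Fixed Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** WAGMA-SGD averages models in small groups without waiting for stragglers, but periodically restores exact agreement with a blocking allreduce. We study the cost of removing this last barrier. In our model, $P$ processes each hold one model and follow a fixed schedule of groups of size at most $S$, and each group averages over the members that are present. Let $\nu=\lceil\log_S P\rceil$. We prove that exact averaging despite $f$ absences needs $(f+1)\nu$ rounds. When $P$ and $S$ are powers of two, the WAGMA butterfly attains this bound, while waiting within groups needs only $\nu+f$ rounds. With independent absences of probability $q\le1/2$, failure probability $\delta\le1/2$ requires $\Omega(\nu(1+\log(P/\delta)/\log(1/q)))$ rounds. This is tight for powers of two with $q\le2/S^2$, and gives $\Theta(\log^2P)$ for pairwise averaging at constant $q$ and $\delta$. We also bound the cost of high-accuracy averaging, and extend the first lower bound to WAGMA's stale-model rule.

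## 1 Introduction

Data-parallel training repeatedly averages models across processes, and a global allreduce runs at the pace of the slowest one. WAGMA-SGD, by Li et al. [1], replaces most global averages with averages in groups of size $S$. The groups rotate according to a butterfly, and no group waits for a late member. If everyone is punctual, $\nu=\lceil\log_SP\rceil$ rounds produce the exact global average.

One barrier remains. Every $\tau$ iterations, all processes enter a blocking allreduce, and the convergence proof in [1] uses the exact agreement that it creates. Could a sequence of wait-avoiding group operations do the same job?

The obvious way to tolerate $f$ late arrivals is to run the whole butterfly $f+1$ times. Related problems suggest that this is wasteful. Both information dissemination and sorting tolerate $f$ skipped operations in $O(\log P+f)$ rounds on a fixed schedule [6], [9].

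We show that averaging admits no such saving. Our model has one stored model per process, a schedule fixed in advance, and unweighted averaging over the present members of each group. The lower bounds hold for all $P$ and $S$. The upper bounds assume that both are powers of two, as in [1]. The results concern the averaging primitive, not the iteration complexity of SGD.

Our contributions are:

- Every schedule that is exact despite $f$ absences contains $f+1$ disjoint exact schedules. The optimal number of rounds is therefore exactly $(f+1)\nu$ (Theorem 4.1).
- Under independent absences of probability $q\le1/2$, we prove a lower bound that is the product of the butterfly depth and a repetition factor. It is tight for $q\le2/S^2$ (Theorem 4.2).
- For error $\varepsilon\le P^{-2}$ and $f\le P$ absences, the optimum is $\Theta(\min\{(f+1)\nu,\ f+\log_S(1/\varepsilon)\})$ rounds (Theorem 4.3).
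- If late processes contribute stale models as in [1], with groups of size exactly $S<P$, then even agreement on an arbitrary value needs $(f+1)\nu$ rounds (Proposition 5.1).

## 2 Background and Related Work

Three questions distinguish the relevant problems.

**Q1. What does an operation compute?** In gossip, partners exchange everything they know. In a sorting network, they reorder two values. In model averaging, they overwrite their values with the mean, and every input must finally reach every process with weight exactly $1/P$.

**Q2. What happens to a late process?** Its group can wait for it, proceed without it, or use an old model on its behalf. Our main theorems concern the second option, which preserves the global mean. For pairs, this is the passive-fault model of Yao and Yao [8], in which a failed operation changes nothing. Section 5 treats the third option.

**Q3. Can the schedule react?** In [1], the groups depend only on the iteration number. We allow any sequence of groups chosen in advance.

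**Table 1.** Pairwise operations on $P=2^p$ processes. Entries count rounds unless stated otherwise. In the last column, the fault rate and the permitted failure probability are constant.

| Task | $f$ faults | Random faults |
|---|---|---|
| Gossip, fixed schedule | $\log_2P+f$ [6] | — |
| Sorting, fixed schedule | $\Theta(\log P+f)$ [9] | $O(P\log P\log\log P)$ comparators [10] |
| Exact averaging, waiting | at most $\log_2P+f$ | $O(\log P)$ |
| **Exact averaging, fixed schedule** | $(f+1)\log_2P$ | $\Theta(\log^2P)$ |

### 2.1 Comparison Targets

The closest lower bound is due to Shi et al. [2]. They show that fault-free pairwise averaging requires $\log_2P$ operations per process. Our Lemma 4.4 is their diagonal-entry argument, applied to groups. Liu et al. [3] study exact averaging with cliques. Takezawa et al. [4] obtain it for arbitrary $P$ using weights. These results assume that scheduled operations take place.

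Moshpit All-Reduce [5] addresses unreliable participants. It is exact on a full grid without failures, and converges asymptotically with failures.

With $f$ faults, the best earlier lower bound on rounds that we know for pairwise averaging is the additive bound $\lceil\log_2P\rceil+f$ inherited from gossip [6], [7].

### 2.2 Discussion

Reachability arguments cannot improve this bound, because it is attained for gossip. We use linearity instead. An absence changes the output only if the process disagrees with its group and the remaining rounds fail to erase the resulting difference. The first condition depends on the past and the second on the future. Our proofs exploit this separation.

## 3 Group Averaging with Stragglers

### 3.1 Fixed Schedules

Throughout, $2\le S\le P$ are integers and $\nu=\lceil\log_SP\rceil$. A *schedule* with $r$ rounds specifies, for each round, a partition of the processes into groups of size at most $S$.

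A *slot* is a pair consisting of a round and a process. Each slot is either present or absent. In each group, the present members replace their models by their mean, and the absent members keep their models. No gradient steps occur during the schedule.

The output is $M$ times the input, for a $P\times P$ matrix $M$ that depends on the absences. Let $J=\mathbf1\mathbf1^\top/P$. The execution is *exact* if $M=J$. Its *error* is the spectral norm $\|M-J\|$.

### 3.2 The Butterfly

Let $P=2^p$ and $S=2^s$, and label processes by $p$-bit strings. In round $t$, the butterfly of [1] groups the processes that agree outside bit positions $(t-1)s,\dots,ts-1$, taken modulo $p$.

Let $B$ be the product of $\ell\ge0$ consecutive rounds without absences. It averages over $\min\{\ell s,p\}$ bits. Hence

$$\max_{i,j}|(B-J)_{ij}|\le S^{-\ell},\qquad B=J\ \text{ if }\ell\ge\nu. \tag{1}$$

### 3.3 A Waiting Baseline

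In the *waiting butterfly*, each process visits its first $\nu$ butterfly groups in order. A group executes in the first round in which all its members have finished their previous groups and are present. The result is exact, and no global barrier is used.

For random absences, let $\rho=1-(1-q)^S$ be the probability that a given group is incomplete. We will use the implication

$$q\le2/S^2\quad\Longrightarrow\quad\rho\le q^{1/5}. \tag{2}$$

Indeed, if $q\le1/4$, then $\rho\le qS\le\sqrt{2q}\le q^{1/4}$. Otherwise $S=2$, and $\rho\le3/4\le4^{-1/5}\le q^{1/5}$.

**Proposition 3.1.** *Let $P$ and $S$ be powers of two. With at most $f$ absent slots, the waiting butterfly finishes within $\nu+f$ rounds. With independent absences of probability $0<q\le2/S^2$, it finishes within $\nu+O(\log(P/\delta)/\log(1/q))$ rounds with probability at least $1-\delta$.*

*Proof.* Each round without absences advances all the processes that are furthest behind. This gives the first claim.

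For the second, distinct attempts use distinct slots, and the past determines which attempts are made. The numbers $G$ of failed attempts of the groups are therefore independent geometric variables, with $\mathbb E\rho^{-G/2}=1+\sqrt\rho\le2$.

The completion time is the maximum of $\nu+\sum G$ over chains of groups, one per phase, in which consecutive groups intersect. There are at most $PS^{\nu-1}\le P^2$ chains. By Markov's inequality and (2), the time exceeds $\nu+x$ with probability at most $P^2\,2^\nu\rho^{x/2}\le P^3q^{x/10}$. ∎

## 4 The Cost of Not Waiting

### 4.1 Setup

For a set $K$ of processes, let $A_K$ average the coordinates in $K$ and fix the others, with $A_\emptyset=I$. Put $D_K=I-A_K$. Both are orthogonal projections, and $D_KJ=JD_K=0$. For $K'\subseteq K$,

$$A_KA_{K'}=A_{K'}A_K=A_K,\qquad D_{K'}=D_{K'}D_K=D_KD_{K'}. \tag{3}$$

A scheduled group $g$ has a round $t(g)$ and a member set $K_g$. We write $D_g=D_{K_g}$, which does not depend on absences. We write $A_g$ for the average over its *present* members. Round $t$ applies

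$$W_t=I-\sum_{g:\,t(g)=t}(I-A_g).$$

Let $M_{s,t}=W_{t-1}\cdots W_{s+1}$ be the product of the rounds strictly between $s$ and $t$. Thus $M=M_{0,r+1}$. All these products are doubly stochastic and have norm at most one.

### 4.2 Results

**Theorem 4.1 (worst-case absences).** *Suppose a schedule is exact whenever at most $f$ slots are absent. Then it has $f+1$ pairwise disjoint sets of slots, each of which gives an exact execution when only its own slots are present. Consequently,*

$$r\ge(f+1)\nu.$$

*If $P$ and $S$ are powers of two, the butterfly attains this bound.*

**Theorem 4.2 (random absences).** *Let $0<q,\delta\le1/2$, and let each slot be absent independently with probability $q$. Every schedule that is exact with probability at least $1-\delta$ satisfies*

$$r\ge c\,\nu\left(1+\frac{\log(P/\delta)}{\log(1/q)}\right),$$

*where $c>0$ is an absolute constant. If $P$ and $S$ are powers of two and $q\le2/S^2$, some schedule matches this bound up to an absolute constant factor.*

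This lower bound also covers random schedules drawn independently of the absences, since some realization has failure probability at most $\delta$.

**Theorem 4.3 (approximate averaging).** *Let $0<\varepsilon\le P^{-2}$ and $0\le f\le P$, and put*

$$R^*=\min\{(f+1)\nu,\ f+\log_S(1/\varepsilon)\}.$$

*Every schedule with error at most $\varepsilon$ under all patterns of at most $f$ absences has at least $R^*/27$ rounds. If $P$ and $S$ are powers of two, the butterfly achieves this guarantee within $4R^*$ rounds.*

### 4.3 Proof for Worst-Case Absences

**Lemma 4.4 (after [2]).** *Let $Q$ be a product of matrices $A_K$ with $|K|\le S$. If $\|Q-J\|\le P^{-2}$, then every process belongs to at least $\nu$ of the sets $K$.*

*Proof.* Suppose process $i$ belongs to $k$ sets. All factors are nonnegative, so $Q_{ii}$ is at least the product of their $(i,i)$ entries. Hence

$$S^{-k}\le Q_{ii}\le\frac1P+\frac1{P^2}<\frac1{P-1}.$$

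Since $S^k$ is an integer, $S^k\ge P$. ∎

*Proof of Theorem 4.1.* List the groups in order of their rounds, breaking ties arbitrarily. For a set $N$ of slots, let $M(N)$ be the product obtained when exactly the slots in $N$ are present.

Consider the slot $z\in N$ of process $i$ in the $j$th group. Let $K$ be the present members of that group, and put $v_z=e_i-\mathbf1_K/|K|$. Let $X_j$ and $Y_j$ be the products of the operations before and after that group. Call $z$ *unsettled in $N$* if $v_z^\top X_j\ne0$, and *settled* otherwise. Call it *influential in $N$* if $Y_jv_z\ne0$. We need three facts.

(a) *Deleting any set of settled slots preserves $M(N)$, and unsettled slots remain unsettled.* A slot is settled exactly when its row of $X_j$ equals the mean of its group's rows. Removing such members changes neither their outputs nor the mean of the remaining rows, if any remain. By induction on $j$, every prefix product is unchanged. Both assertions follow.

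(b) *Deleting any set of non-influential slots preserves $M(N)$.* This is (a) for the transposed product.

(c) *If $z$ is unsettled and $M(N\setminus\{z\})=M(N)$, then $z$ is not influential.* An unsettled slot has $|K|\ge2$, and

$$M(N\setminus\{z\})-M(N)=\frac{|K|}{|K|-1}\,(Y_jv_z)(v_z^\top X_j).$$

An outer product vanishes only if one of its factors does.

Call $N$ *$f$-tolerant* if $M(N\setminus F)=J$ for all $F\subseteq N$ with $|F|\le f$. We show by induction on $f$ that such a set contains $f+1$ disjoint exact subsets. The case $f=0$ is immediate.

Let $f\ge1$, and let $U$ be the set of slots unsettled in $N$. By (a), $M(U)=J$. It suffices to show that $N\setminus U$ is $(f-1)$-tolerant.

Take $F\subseteq N\setminus U$ with $|F|\le f-1$, and put $N'=N\setminus F$. By (a), each $z\in U$ is unsettled in $N'$. Tolerance gives $M(N'\setminus\{z\})=M(N')=J$. By (c), no slot of $U$ is influential in $N'$. By (b), all of them can be deleted together, so $M(N'\setminus U)=J$. This completes the induction.

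By Lemma 4.4, each process has at least $\nu$ slots in each of the $f+1$ subsets. It has $r$ slots in total, so $r\ge(f+1)\nu$.

Conversely, split $(f+1)\nu$ butterfly rounds into $f+1$ blocks of length $\nu$. Some block has no absence, and its product is $J$ by (1). Multiplication by doubly stochastic matrices preserves $J$. ∎

### 4.4 Two Lemmas

Theorem 4.1 shows that a short schedule has a bad absence pattern. That pattern might be very unlikely, or cause very little error. The following lemmas let us control both quantities.

**Local perturbations.** Varying the presence of two processes isolates an exchange between them.

**Lemma 4.5.** *Let $2\le|K|\le S$.*

1. *For distinct $a,b\in K$ and $d=e_a-e_b$, there are coefficients with $\sum_U\alpha_U=0$ and $\sum_U|\alpha_U|\le4S$ such that*
$$dd^\top=\sum_{U\subseteq\{a,b\}}\alpha_UA_{K\setminus U}.$$
2. *If $D_Kx\ne0$ and $D_Ky\ne0$, some such $d$ satisfies $|d^\top x|\ge\|D_Kx\|/S$ and $|d^\top y|\ge\|D_Ky\|/S$.*
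3. *Let $X,Y$ be fixed matrices with $D_KX\ne0$ and $YD_K\ne0$. Form $K'$ by deleting each member of $K$ independently with probability $q\le1/2$. Then $YA_{K'}X$ takes no value with probability greater than $1-q^2$.*

*Proof.* (1) Put $k=|K|$. The matrix $kD_K$ is the Laplacian of the complete graph on $K$. Inclusion–exclusion isolates the edge $\{a,b\}$ and gives

$$dd^\top=-kA_K+(k-1)\bigl(A_{K\setminus\{a\}}+A_{K\setminus\{b\}}\bigr)-(k-2)A_{K\setminus\{a,b\}}.$$

(2) Replace $x,y$ by $D_Kx,D_Ky$, normalized to unit length. Both now sum to zero on $K$, so

$$\sum_{a,b\in K}(x_a-x_b)^2(y_a-y_b)^2=2k\sum_a x_a^2y_a^2+2+4\langle x,y\rangle^2\ge2.$$

Some summand is at least $2/k^2$. Each of its two squared factors is at most $2$, so each is at least $1/k^2$.

(3) Choose a column $x$ of $X$ and a row $y^\top$ of $Y$ with $D_Kx\ne0$ and $D_Ky\ne0$. Take $a,b$ from (2), and condition on the presence of all other members. Apply (1) to the set consisting of $a$, $b$ and the other present members. Since $y^\top dd^\top x\ne0$ and the coefficients sum to zero, the four possible values of $y^\top A_{K'}x$ are not all equal. Each of the four cases has probability at least $q^2$. ∎

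**Cuts.** Fix an absence pattern. Form a directed graph whose vertices are the groups, a *source* in round $0$, and a *sink* in round $r+1$. Set $D_g=I-J$ for the source and the sink. For $t(g)<t(h)$, give the edge $(g,h)$ the weight

$$w(g,h)=\|D_hM_{t(g),t(h)}D_g\|.$$

This measures how much disagreement at $h$ can result from a transfer between members of $g$. The next proof shows that the groups in a vertex cut compute the average by themselves.

**Lemma 4.6.** *Partition the vertices into $\mathcal R,\mathcal C,\mathcal T$, with the source in $\mathcal R$ and the sink in $\mathcal T$. If the edges from $\mathcal R$ to $\mathcal T$ have total weight at most $P^{-2}$, then every process belongs to at least $\nu$ groups of $\mathcal C$.*

*Proof.* Use a prime for products with the groups of $\mathcal T$ deleted. Use two primes when the groups of $\mathcal R$ are deleted as well. Write $\Pi=I-J$.

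For $g\in\mathcal R$, telescoping over rounds and using (3) gives

$$\Pi M'_{t(g),r+1}D_g=\Pi M_{t(g),r+1}D_g+\sum_h\Pi M'_{t(h),r+1}(I-A_h)\,D_hM_{t(g),t(h)}D_g,$$

where $h$ ranges over the groups of $\mathcal T$ in rounds after $t(g)$. Therefore $\|\Pi M'_{t(g),r+1}D_g\|$ is at most the total weight from $g$ to $\mathcal T$, including the sink.

A second telescoping gives

$$M''-J=\Pi M'\Pi+\sum_g\Pi M'_{t(g),r+1}D_g\,(I-A_g)M''_{0,t(g)}\Pi,$$

where $g$ ranges over the groups of $\mathcal R$. The term $\Pi M'\Pi$ is covered by the previous bound for the source. Summing the bounds yields $\|M''-J\|\le P^{-2}$. Only groups of $\mathcal C$ occur in $M''$, so Lemma 4.4 applies. ∎

### 4.5 Proof for Random Absences

We use the following case of the Kolmogorov–Rogozin inequality [11]. There is an absolute constant $C_0\ge1$ such that, if $\ell$ independent finitely valued real variables each take no value with probability above $1-\kappa$, then their sum takes no value with probability above $C_0/\sqrt{\kappa\ell}$. The same holds for matrices, by applying a linear functional that is injective on the range of each summand.

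*Proof of Theorem 4.2.* Let $Z=\{M=J\}$ and $\lambda=\ln(1/q)$. Let $\mathcal F_t$ be generated by the absences in rounds $1,\dots,t$.

Call a group $g$ *unsettled* if $D_gM_{0,t(g)}\ne0$, and *settled* otherwise. Call it *influential* if $M_{t(g),r+1}D_g\ne0$. Being unsettled is equivalent to having positive weight from the source, and depends only on earlier rounds. Being influential is equivalent to having positive weight to the sink, and depends only on later rounds. A group with both properties is *pivotal*.

**Step 1: Few groups are pivotal in an exact execution.** Condition on all rounds except $t$. Then $M$ is a constant plus the independent summands $M_{t,r+1}A_gM_{0,t}$, one for each group of that round. Lemma 4.5(3) applies to the summand of each pivotal group.

If $g$ is pivotal, the conditional failure probability is therefore at least $q^2$. Hence $\Pr(g\text{ pivotal})\le\delta/q^2$.

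If $\ell\ge1$ groups of the round are pivotal, the conditional probability of $Z$ is at most $C_0/(q\sqrt\ell)$. Since $\ell\le P$, we get $\mathbb E[\ell\,\mathbf 1_Z]\le C_0\sqrt P/q$.

Together, these bounds give

$$\sum_{g:\,t(g)=t}|K_g|\Pr(Z,\ g\text{ pivotal})\le P\pi,\qquad \pi:=\min\left\{\frac{\delta}{q^2},\frac{C_0S}{q\sqrt P}\right\}.$$

Summing over rounds and averaging over processes, we can fix a process $i$ with

$$\sum_{g:\,i\in K_g}\Pr(Z,\ g\text{ pivotal})\le r\pi. \tag{4}$$

**Step 2: A potential that rarely jumps.** Let $E_g=Z\cap\{g\text{ influential}\}$ and define

$$\beta_g=\Pr(E_g\mid\mathcal F_{t(g)-1}).$$

Let $\beta_g^*$ be the maximum of $\mathbf1_{E_g}$ and of all $\beta_h$ for which $h$ is a later settled group with $w(g,h)>0$. We claim that, for $\theta>0$,

$$\Pr(\beta_g^*\ge\theta\mid\mathcal F_{t(g)-1})\le\frac{\beta_g}{q^2\theta}. \tag{5}$$

Consider the martingale $V_s=\Pr(E_g\mid\mathcal F_s)$ for $t(g)-1\le s\le r$. It starts at $\beta_g$ and ends at $\mathbf1_{E_g}$.

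Let $h$ be a group in a round $t>t(g)$. The event that $h$ is settled and $w(g,h)>0$ belongs to $\mathcal F_{t-1}$. On this event, condition further on every slot outside $h$.

Since $h$ is settled, $A_hM_{0,t}=M_{0,t}$ for all absences in $h$. The conditioning thus determines $Z$, and hence $E_h$. If $E_h$ holds, apply Lemma 4.5(3) to $h$ with

$$X=M_{t(g),t}D_g,\qquad Y=M_{t,r+1}.$$

The matrix $M_{t(g),r+1}D_g$ is a constant plus $YA_hX$, so it is nonzero with probability at least $q^2$. In that case $E_g$ holds. Averaging over the additional conditioning gives $V_{t-1}\ge q^2\beta_h$.

Consequently $\max_sV_s\ge q^2\beta_g^*$, and Doob's maximal inequality proves (5). Integrating (5) yields

$$\mathbb E\int_0^1\mathbf1\{\beta_g<\theta\le\beta_g^*\}\,\frac{d\theta}{\theta}\le\int_1^\infty\min\left\{1,\frac1{q^2u}\right\}\frac{du}{u}=1+2\lambda. \tag{6}$$

The event $\beta_g=0$ contributes nothing, because (5) then forces $\beta_g^*=0$ almost surely.

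**Step 3: Every level of the potential gives a cut.** Suppose $Z$ holds, and fix $\theta\in(0,1]$. Define the partition as follows.

- $\mathcal R$ contains the source and all groups with $\beta_g<\theta$ and $\beta_g^*<\theta$.
- $\mathcal T$ contains the sink and all settled groups with $\beta_g\ge\theta$.
- $\mathcal C$ contains the remaining groups.

Every edge from $\mathcal R$ to $\mathcal T$ has weight zero. For the source, this follows from exactness and the definition of settled. For a group $g\in\mathcal R$, a positive edge into $\mathcal T$ would force $\beta_g^*\ge\theta$. Lemma 4.6 therefore gives

$$\nu\,\mathbf1_Z\le\sum_{g:\,i\in K_g}\Bigl(\mathbf1\{\beta_g<\theta\le\beta_g^*\}+\mathbf1\{g\text{ unsettled},\ \beta_g\ge\theta\}\Bigr). \tag{7}$$

**Step 4: Integration over levels.** Suppose $\pi<1$. Integrate (7) against $d\theta/\theta$ on $[\pi,1]$ and take expectations. By (6), the first terms contribute at most $r(1+2\lambda)$. The second term for $g$ contributes at most

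$$\frac1\pi\,\mathbb E\bigl[\beta_g\mathbf1\{g\text{ unsettled}\}\bigr]=\frac1\pi\Pr(Z,\ g\text{ pivotal}).$$

By (4), these contributions sum to at most $r$. Hence

$$(1-\delta)\,\nu\ln(1/\pi)\le r(2+2\lambda)\le5r\lambda.$$

This also holds trivially if $\pi\ge1$.

Put $m=r/\nu$, which is at least one by Lemma 4.4. We have shown that $\ln(1/\pi)\le10\lambda m$. Since $\pi\le\delta/q^2$, it follows that $\ln(1/\delta)\le12\lambda m$.

If $S\le P^{1/4}$, then $\pi\le C_0P^{-1/4}/q$, and so $\ln P=O(\lambda m)$.

If $S>P^{1/4}$, then $\nu\le4$. Exactness requires every process to be present at least once, so

$$\tfrac12\le(1-q^r)^P\le e^{-Pq^r}.$$

Thus $\ln P<\lambda r\le4\lambda m$.

In both cases $1+\ln(P/\delta)/\lambda=O(m)$, which is the lower bound.

**Upper bound.** Repeat each of the first $\nu$ butterfly rounds $k=\lceil5\ln(P^2/\delta)/\lambda\rceil$ times consecutively. If a group $K$ is complete in at least one repetition, its repetitions multiply to $A_K$ by (3). There are at most $P^2$ groups before repetition. By (2), the probability that one of them is never complete is at most $P^2q^{k/5}\le\delta$. ∎

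### 4.6 Proof for Approximate Averaging

*Proof of Theorem 4.3.* Lemma 4.4 gives $r\ge\nu$. Also $r\ge f+1$, since otherwise one process can be absent throughout, giving error one. For the lower bound we may assume $r<(f+1)\nu\le P^2-1$.

**A short path.** Consider the graph of Section 4.4 with no absences. It has at most $rP+2\le P^3$ vertices. Call an edge *heavy* if its weight is at least $\theta=P^{-8}$. All other edges together weigh at most $P^{-2}$.

Measure distance from the source along heavy edges. For each positive integer $j$ below the distance of the sink, take $\mathcal R,\mathcal C,\mathcal T$ to be the vertices at distance less than, equal to, and greater than $j$. No heavy edge goes from $\mathcal R$ to $\mathcal T$. By Lemma 4.6, each such layer $\mathcal C$ contains at least $\nu$ groups of process 1.

The layers are disjoint. The sink therefore has finite distance $k+1$, with $k\le r/\nu$. If $2k>f$, then $r\ge(f+1)\nu/2$ and we are done. Assume $2k\le f$.

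**Error along the path.** Let $g_0,\dots,g_{k+1}$ be a heavy path from source to sink. Write $D_j=D_{g_j}$ and $N_j=M_{t(g_j),t(g_{j+1})}$. Choose a unit vector $d_0$ with $\|D_1N_0d_0\|\ge\theta$.

For $j=1,\dots,k$, suppose that $\|D_jN_{j-1}d_{j-1}\|\ge\theta/S$. Since the next edge is heavy, there is a unit vector $u$ for which $y=N_j^\top D_{j+1}u$ satisfies $\|D_jy\|\ge\theta$. Lemma 4.5(2) gives a difference $d_j=e_a-e_b$ within $g_j$ such that

$$|d_j^\top N_{j-1}d_{j-1}|\ge\theta/S^2,\qquad \|D_{j+1}N_jd_j\|\ge|y^\top d_j|\ge\theta/S.$$

The construction can thus continue to the end of the path. The vector

$$v=(I-J)N_k\,d_kd_k^\top N_{k-1}\cdots d_1d_1^\top N_0\,d_0$$

has norm at least $(\theta/S^2)^{k+1}$.

Expand each $d_jd_j^\top$ by Lemma 4.5(1). The coefficients sum to zero, so we may replace $A_{K\setminus U}$ by the matrix of the whole round with $U$ absent. The other groups of that round cancel.

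This expresses $v$ as a combination of vectors $(M^F-J)d_0$, where $M^F$ is the product under an absence set $F$ with $|F|\le2k\le f$. The absolute values of the coefficients sum to at most $(4S)^k$. Hence

$$\varepsilon\ge(4S)^{-k}(\theta/S^2)^{k+1}\ge P^{-13(k+1)}.$$

It follows that $\log_S(1/\varepsilon)\le13(k+1)\nu\le26r$. Adding $f\le r$ proves the lower bound.

**Upper bound.** Suppose butterfly round $t$ has $f_t$ absences, and write its matrix as $B_t+H_t$, where $B_t$ is the round without absences. Then $H_tJ=JH_t=0$.

The absolute entries of $H_t$ sum to at most $4f_t$. Indeed, in a group with $u$ absences, the absent rows contribute at most $2u$ in total, and so do the present rows.

Expand $\prod_t(B_t+H_t)-J$. A term with $j$ factors $H_t$ has $j+1$ possibly empty butterfly stretches, of total length $r-j$. For $j\ge1$, each stretch $B$ can be replaced by $B-J$ because $H_tJ=JH_t=0$. The term with $j=0$ already has this form. By (1), every entry of $M-J$ has absolute value at most

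$$S^{-r}\prod_t(1+4Sf_t)\le S^{-r}(1+4S)^f\le S^{4f-r}.$$

Thus $\|M-J\|\le PS^{4f-r}$, and it suffices to take

$$r=4f+\lceil\log_S(P/\varepsilon)\rceil\le4\bigl(f+\log_S(1/\varepsilon)\bigr).$$

The other term in $R^*$ is supplied by Theorem 4.1. ∎

## 5 Stale Contributions

In WAGMA-SGD, a late process contributes the contents of its send buffer [1, Algorithm 2]. If it was punctual in the previous round, this is the value it contributed then. Let $\Sigma$ be the sum of a group's contributions. Punctual members adopt $\Sigma/S$, and a late member with current value $x$ adopts $(\Sigma+x)/(S+1)$.

This rule need not preserve the mean, so we ask only that the outputs agree.

**Proposition 5.1.** *Let all groups have size exactly $S$, with $2\le S<P$. Under the stale rule, a schedule that ends in agreement for all inputs and all patterns of at most $f$ late slots has $r\ge(f+1)\nu$. If $P$ and $S$ are powers of two, $(f+1)(\nu+1)$ butterfly rounds suffice.*

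*Proof.* Give process 1 the scalar input $1$, and all others $0$. For $j=0,\dots,f$, we construct a round $t_j$ with $(j+1)\nu\le t_j\le r$, together with $j$ late slots in earlier rounds, such that the values disagree before round $t_j$ and agree after it.

Without late slots, the number of positive values after $t$ rounds is between $1$ and $S^t$. The first round that produces agreement therefore serves as $t_0$.

Let $j<f$, and let $z$ be the common value after round $t_j$. Choose a process $i$ that enters this round with a value $x\ne z$.

We first show that $t_j<r$. If $i$ were late in round $t_j$ with buffer value $b$, its partners would get $z+(b-x)/S$, and it would get $z+(b-z)/(S+1)$. All other groups would still get $z$. Agreement would require both $b=x$ and $b=z$, which is impossible. So this round cannot be the last.

Now keep $i$ punctual in round $t_j$ and make it late in round $t_j+1$. It contributes $x$. Exactly $S$ processes then deviate from $z$, all in the direction of $x-z$. With no further late slots, these deviations never cancel, and after round $t_j+u$ between $1$ and $S^u$ processes deviate. The next agreement therefore occurs in a round $t_{j+1}\ge t_j+\nu$, and $t_{j+1}\le r$ by assumption. Since $\nu\ge2$, the new late slot precedes $t_{j+1}$. This completes the induction.

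For the upper bound, one of $f+1$ blocks of $\nu+1$ rounds has no late slot. Its first $\nu$ rounds produce agreement, and its last places the common value in every buffer. Nothing changes afterwards. ∎

## 6 Averaging Schedules in Context

Product lower bounds for reliability go back to the length-times-width bound of Moore and Shannon for relay networks [12]. Our counting by disjoint layers is in that spirit. The ingredient specific to averaging is Lemma 4.6, which forces each layer to contain a complete averaging schedule. Gossip and sorting can share redundancy between stages, as Table 1 shows. Theorem 4.1 rules this out for exact averaging.

The bounds give a further reason for the choice $S=\sqrt P$ in [1]. There $\nu=2$, so tolerating $f$ absences takes $2f+2$ rounds, against $f+2$ for the waiting butterfly. With pairs on 1,024 processes, the corresponding numbers are $10(f+1)$ and $10+f$.

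The tight range $q\le2/S^2$ of Theorem 4.2 includes pairs at every $q\le1/2$. It also includes $S=\sqrt P$ with $q=2/P$, the average straggler rate in the ImageNet experiment of [1]. We have not determined the optimum for $q>2/S^2$.

Theorem 4.3 shows where the multiplicative cost begins. For $\varepsilon=P^{-a}$ with constant $a\ge2$, the butterfly needs only $O(f+\nu)$ rounds. The full product is necessary once $\log(1/\varepsilon)$ is of order $f\log P$. Protocols that store additional vectors, use other weights, or adapt their groups are outside our lower bounds.

## 7 Conclusion

On a fixed schedule of group averages, each absence that must be tolerated costs another $\lceil\log_SP\rceil$ rounds if the result is to be exact. For powers of two, the WAGMA butterfly is therefore optimal against worst-case absences. It remains optimal up to constants for errors $\varepsilon\le P^{-2}$ and $f\le P$. With pairs and constant absence and failure probabilities, exact averaging on a fixed schedule takes $\Theta(\log^2P)$ rounds, while waiting for one's partner takes $O(\log P)$.
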